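\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\nin}{N_{\rm in}}
\newcommand{\rec}{{\rm rec}}
\newcommand{\out}{{\rm out}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Op}{O_\prec}

\begin{document}

\title{Exact lazy limit of spike-and-slab recurrent networks: a tangent kernel with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zou, Li and Huang train recurrent networks in which every connection has a spike and slab distribution. They solve the learning at infinite width by means of a recurrent neural tangent kernel. Their solution lets spike probabilities become negative, whereas the learning rule clips them at zero. We find the infinite-width limit with clipping and prove convergence to it. The output equals the tangent-kernel term minus a generalized Steiner point of the convex hull of the past accumulated errors. The correction is of order one, although the empirical kernel stays frozen. In general no fixed kernel describes the trajectory or the final predictor. Up to logarithms, the error at width $N$ is at most $N^{-1/2}$ for smooth transfer functions and $N^{-1/4}$ for ReLU. For the squared loss these bounds hold for all training times, with no condition on the inputs. We also prove the original solution for training without clipping, and show that the rescaled sparsity of the clipped network grows monotonically and saturates.
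\end{abstract}

\maketitle

\section{Introduction}

A recurrent neural network (RNN) uses the same synapses at every time step, so the credit for an output must be traced back through the whole sequence. Backpropagation through time does this for one weight matrix. Zou, Li and Huang~\cite{ZLH}, building on Ref.~\cite{LH}, do it for a distribution of matrices. Each connection is absent with probability $\pi$ and is otherwise Gaussian with mean $m$ and variance $\Xi$. All three parameters of this spike and slab (SaS) distribution are learned.

The main analytic result of Ref.~\cite{ZLH} is a solution of the learning at infinite width. Its authors compute a recurrent neural tangent kernel (RNTK) $\Theta$ at initialization, assume that it stays constant, and obtain linear dynamics for the output. This leaves the limit unproved, and it also leaves out a constraint. The spike masses start at $\pi=0$, and their gradients supply half of the recurrent and readout parts of $\Theta$. These gradients are as likely to push $\pi$ below zero as above. To keep a probability distribution, the SaS rule clips $\pi$ to $[0,1]$ during learning~\cite{LH}. The constraint therefore acts from the first update.

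Rigorous kernel limits are known for unconstrained parameters. The tangent kernel and the lazy regime come from Refs.~\cite{JGH,Lee,COB}. The kernel of an ordinary RNN and its constancy were treated in Ref.~\cite{RNTK}. Tensor programs give the limit for general architectures and a fixed number of updates, without a rate~\cite{TP2,TP2b}. Recently Mosig Garc\'ia~\cite{MG} obtained the rate $\sqrt{\ln N/N}$ over a fixed training time, under smoothness assumptions that exclude ReLU. The work closest in spirit to ours is that of Yang and Littwin~\cite{TP4b}. They show that smooth entrywise optimizers such as Adam replace the kernel by a nonlinear operator, possibly with memory, over a fixed number of updates. Clipping is also entrywise, but it is not smooth. Moreover, the trained matrix $\pi$ multiplies the Gaussian matrix $m$ entry by entry, an operation that those programs do not contain.

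In this work we obtain the exact limit of clipped SaS learning (Theorem~\ref{main}). The theorem has an explicit rate, includes ReLU, and covers all training times for the squared loss. It also proves the solution of Ref.~\cite{ZLH} when clipping is switched off. We then show that the clipped limit is in general not a kernel method (Theorem~\ref{nokernel}).

The proof uses several known ideas. These are Gaussian conditioning~\cite{Bol,BM,TP2}, the counting of ReLU sign changes~\cite{ALS}, and the reflection formula of Lindley and Skorokhod~\cite{Lin,Sko}. Superposing scalar memories over directions, as our limit does, is also the principle of vector hysteresis models~\cite{May}.

\section{Model and Clipped Training}

We use the network and initialization of the lazy-regime analysis in Ref.~\cite{ZLH}. Fix a sequence length $T$, an input dimension $\nin$, a leak $\alpha\in(0,1]$, and positive numbers $\sigma_\rec,\sigma_{\rm in},\sigma_\out,\sigma_h$. Products $\circ$, squares and quotients of vectors and matrices are taken entry by entry. For an input $x^1,\dots,x^T\in\R^{\nin}$, the $N$ neurons obey
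\begin{subequations}\label{net}
\begin{align}
h^t&=(1-\alpha)h^{t-1}+\alpha\left[Wr^{t-1}+Ux^t+\epsilon^t\circ\Delta^{t-1}\right],\\
r^t&=\phi(h^t),\qquad \Delta^t=\sqrt{V(r^t)^2},\\
f&=W^\out\cdot r^T+\epsilon^\out\Delta^\out,\qquad \Delta^\out=\sqrt{V^\out\cdot(r^T)^2}.
\end{align}
\end{subequations}
The means and variances of the weights are
\begin{equation}\label{WV}
W=\frac{\sigma_\rec}{\sqrt N}(1-\pi)\circ m,\qquad
V=\frac{1-\pi}{N}\circ\left(\sigma_\rec^2\,\pi\circ m^2+\Xi\right),\qquad
U=\frac{\sigma_{\rm in}}{\sqrt{\nin}}\,m^{\rm in}.
\end{equation}
The vectors $W^\out,V^\out$ are built in the same way from $m^\out,\pi^\out,\Xi^\out$ and $\sigma_\out$. The trainable parameters are $\theta=(m^{\rm in},m,m^\out,\pi,\pi^\out,\Xi,\Xi^\out)$. At initialization they are independent. The slab means are $\mathcal N(0,1)$, the slab variances are uniform on $[0,1]$, and the spike masses are zero.

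We allow two kinds of transfer function. For ReLU we put $\phi'(0)=0$ and $\gamma=1/4$. If $\phi$ is not affine and has a bounded Lipschitz derivative, we call it smooth and put $\gamma=1/2$.

There is a fixed number $n$ of samples, test samples included. Sample $\mu$ consists of an input $x_\mu$ and its own independent draws $h^0_\mu\sim\mathcal N(0,\sigma_h^2I)$, $\epsilon^t_\mu\sim\mathcal N(0,I)$ and $\epsilon^\out_\mu\sim\mathcal N(0,1)$. These draws are quenched. The inputs are arbitrary and may coincide. Let $f(\theta)\in\R^n$ collect the outputs, and let $J(\theta)$ be its Jacobian as computed by backpropagation. The learning rule is
\begin{equation}\label{rule}
\theta_{k+1}=\mathcal P\left[\theta_k-\eta J(\theta_k)^\top\nabla\Ls_k(f(\theta_k))\right].
\end{equation}
In clipped training, labeled $\kappa=1$, the map $\mathcal P$ projects each spike mass onto $[0,1]$ and each slab variance onto $[0,\infty)$. In unclipped training, labeled $\kappa=0$, it is the identity.

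Each loss $\Ls_k$ is a given convex function of the outputs in a batch $\mathcal B_k\subset\{1,\dots,n\}$. We assume that $\nabla\Ls_k$ is $1$-Lipschitz and that $\sup_k|\nabla\Ls_k(0)|<\infty$. This includes minibatches and the logistic loss. It also includes any fixed number of updates with freshly drawn noise, by listing an input several times. The case treated in Ref.~\cite{ZLH} is the squared loss on a training set $\X=\{1,\dots,P\}$,
\begin{equation}\label{sq}
\Ls_k(f)=\tfrac12|f_\X-y|^2 .
\end{equation}
A set used as a subscript selects a subvector or a principal submatrix.

\section{Results}

\subsection{Gradient features and the tangent kernel}

The limit is expressed through a single-neuron process. Let $H^0_\mu\sim\mathcal N(0,\sigma_h^2)$, $\epsilon^t_\mu\sim\mathcal N(0,1)$, $u\sim\mathcal N(0,I_{\nin})$ and $M\sim\mathcal N(0,1)$ be independent. Define
\begin{subequations}\label{single}
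\begin{align}
H^t_\mu&=(1-\alpha)H^{t-1}_\mu+\alpha\Big[A^{t-1}_\mu+\frac{\sigma_{\rm in}}{\sqrt{\nin}}\,u\cdot x^t_\mu+\epsilon^t_\mu\bar\Delta^{t-1}_\mu\Big],\\
R^t_\mu&=\phi(H^t_\mu),\qquad \bar\Delta^t_\mu=\big[\tfrac12\E(R^t_\mu)^2\big]^{1/2},\\
D^t_\mu&=(1-\alpha)D^{t+1}_\mu+\phi'(H^t_\mu)G^t_\mu,\qquad D^{T+1}_\mu=0,\qquad G^T_\mu=\sigma_\out M.
\end{align}
\end{subequations}
Here $(A^t_\mu)_{0\le t<T}$ and $(G^t_\mu)_{1\le t<T}$ are centered Gaussian families, independent of each other and of $H^0,\epsilon,u,M$. Their covariances are defined recursively by
\begin{equation}
\E A^t_\mu A^{t'}_{\mu'}=\sigma_\rec^2\,\E R^t_\mu R^{t'}_{\mu'},\qquad
\E G^t_\mu G^{t'}_{\mu'}=\alpha^2\sigma_\rec^2\,\E D^{t+1}_\mu D^{t'+1}_{\mu'}.
\end{equation}
The second moments of $H$ and $D$ are the kernels $\Sigma$ and $\Pi$ of Ref.~\cite{ZLH}.

With clipping we need the whole law of the gradient of a spike mass. Let $\tilde R$ be an independent copy of $R$, and let $\xi\sim\mathcal N(0,1)$ be independent of everything else. Let $\nu^\rec$ and $\nu^\out$ be the laws on $\R^n$ of the vectors with components
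\begin{equation}\label{features}
Z^\rec_\mu=\xi\,\alpha\sigma_\rec\sum_{t=1}^TD^t_\mu\tilde R^{t-1}_\mu,\qquad Z^\out_\mu=\xi\,\sigma_\out R^T_\mu .
\end{equation}
Both laws are symmetric under $z\mapsto-z$. Put $\nu=\nu^\rec+\nu^\out$ and
\begin{equation}
\Lambda=\int zz^\top\dd\nu(z),\qquad
\Theta^{\rm in}_{\mu\mu'}=\frac{\alpha^2\sigma_{\rm in}^2}{\nin}\sum_{t,t'=1}^T\E[D^t_\mu D^{t'}_{\mu'}]\;x^t_\mu\cdot x^{t'}_{\mu'} .
\end{equation}
Three kernels will appear:
\begin{equation}
\Theta^m=\Theta^{\rm in}+\Lambda,\qquad \Theta^*=\Theta^{\rm in}+\tfrac32\Lambda,\qquad \Theta=\Theta^{\rm in}+2\Lambda .
\end{equation}
The first comes from the slab means alone, and the last is the RNTK of Ref.~\cite{ZLH}. All three are positive definite by Lemma~\ref{nondeg} in the Appendix. Throughout, $0<\eta\le\eta_0$, where $\eta_0$ is fixed and $\eta_0\lambda_{\max}(\Theta_{\mathcal B_k})<2$ for every $k$.

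\subsection{Dynamics of the network output}

For a compact convex set $C\subset\R^n$, define
\begin{equation}
S(C)=\int z\,\max_{c\in C}(z\cdot c)\,\dd\nu(z).
\end{equation}
If $\nu$ were the standard Gaussian measure, this would be the Steiner point of $C$~\cite{Sch}. Let $F_0\in\R^n$ be centered Gaussian with covariance $\sigma_\out^2\E R^T_\mu R^T_{\mu'}+\delta_{\mu\mu'}(\bar\Delta^T_\mu)^2$. Starting from $a_0=0$, the limit dynamics is
\begin{subequations}\label{limit}
\begin{align}
a_{k+1}&=a_k-\eta\nabla\Ls_k(F_k),\\
F_k&=F_0+\Theta a_k-\kappa\,S(C_k),\qquad C_k={\rm conv}\{a_0,\dots,a_k\}.
\end{align}
\end{subequations}

A second form shows where the hull comes from. Put
\begin{equation}\label{pk}
p_k(z)=z\cdot a_k-\kappa\min_{l\le k}z\cdot a_l .
\end{equation}
For $\kappa=1$ this solves the clipped recursion $p_{k+1}=\max\{0,\,p_k+z\cdot(a_{k+1}-a_k)\}$ with $p_0=0$. Thus $p_k(z)$ is the rescaled spike mass of a connection with gradient $z$. By the symmetry of $\nu$,
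\begin{equation}\label{second}
F_k=F_0+\Theta^ma_k+\int z\,p_k(z)\,\dd\nu(z).
\end{equation}
Clipping multiplies each increment of $p_k(z)$ by a number in $[0,1]$. Hence $F_{k+1}-F_k=K_k(a_{k+1}-a_k)$ for a symmetric matrix $K_k$ with $\Theta^m\preceq K_k\preceq\Theta$. For the squared loss, the residual $\rho_k=(F_k)_\X-y$ therefore satisfies
\begin{equation}\label{decay}
|\rho_k|\le(1-\eta\lambda)^k|\rho_0|,\qquad
\lambda=\min\left\{\lambda_{\min}(\Theta^m_\X),\ 2/\eta_0-\lambda_{\max}(\Theta_\X)\right\}>0 .
\end{equation}
In that case $a_k$ and $F_k$ converge to limits $a_\infty$ and $F_\infty$.

\begin{theorem}\label{main}
Let $\kappa\in\{0,1\}$. There are a constant $c$ and, for each $N$, a coupling of the initialization with $F_0$ that have the following property. Put $e_N=(\ln N)^cN^{-\gamma}$. For every $d>0$, $N\ge N_0(d)$ and $\eta\in(0,\eta_0]$, the statements below hold with probability at least $1-N^{-d}$.

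(a) For all $k\le(\ln N)^2/\eta$, the iterate $\theta_k$ is well defined, and
\begin{equation}
|f(\theta_k)-F_k|\le e_N,\qquad \|J(\theta_k)J(\theta_k)^\top-\Theta\|\le e_N .
\end{equation}

(b) If $\kappa=1$, then for the same $k$ the spike masses of $\theta_k$ satisfy
\begin{equation}\label{sparsity}
\Big|\frac1N\sum_{i,j}\pi_{ij}-\int\max_{l\le k}(z\cdot a_l)\,\dd\nu^\rec\Big|
+\Big|\frac1{\sqrt N}\sum_i\pi^\out_i-\int\max_{l\le k}(z\cdot a_l)\,\dd\nu^\out\Big|\le e_N .
\end{equation}

(c) For the squared loss (\ref{sq}), parts (a) and (b) hold for all $k\ge0$, and
\begin{equation}
|f_\X(\theta_k)-y|\le(1-\eta\lambda/2)^k\,|f_\X(\theta_0)-y| .
\end{equation}
Neither $c$ nor $N_0(d)$ depends on $\eta$.
\end{theorem}

The proof is in Appendix~\ref{app}. For $\kappa=0$ and the squared loss, Eq.~(\ref{limit}) gives $\rho_k=(I-\eta\Theta_\X)^k\rho_0$. This is the solution of Ref.~\cite{ZLH} in discrete time.

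The theorem also determines the gradient-flow limit. For the squared loss $\Ls$, consider
\begin{equation}\label{flow}
\dot a(s)=-\nabla\Ls(F(s)),\qquad F(s)=F_0+\Theta a(s)-\kappa S\big({\rm conv}\,a([0,s])\big),\qquad a(0)=0.
\end{equation}
The right side is Lipschitz in the supremum norm of the past. Picard iteration gives a unique solution. By Gr\"onwall's inequality, its Euler scheme (\ref{limit}) converges on bounded intervals as $\eta\to0$, and Eq.~(\ref{decay}) makes the convergence uniform in $s\ge0$. So the network output converges in probability to $F(s)$ when $N\to\infty$ and $\eta\to0$ at any relative speed.

\section{Mechanistic analysis of the clipped limit}

In this section $\kappa=1$, the loss is Eq.~(\ref{sq}), and $F_0$ is held fixed.

\subsection{A frozen kernel without kernel dynamics}

Gradient descent with a kernel that does not depend on the labels produces outputs that are affine in $y$. The limit (\ref{limit}) lacks this property, even though the empirical kernel is frozen by Theorem~\ref{main}(a).

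\begin{theorem}\label{nokernel}
Assume $\eta\lambda_{\max}(\Theta_\X)\le1$.

(a) The first update is a step of kernel gradient descent with $\Theta^*$. It differs from the step with $\Theta$ whenever $\rho_0\ne0$. If $\rho_0$ is an eigenvector of $\Theta^*_\X$, all updates follow $\Theta^*$.

(b) The training output $(F_2)_\X$ is affine in $y$ if and only if $\Theta^*_\X$ is a multiple of the identity.

(c) There are a ReLU network, two training inputs and one test input for which the final test output is not affine in $y$.
\end{theorem}

For ReLU and nonnegative inputs such as pixels, the recursions (\ref{single}) give $\E D^t_\mu D^{t'}_{\mu'}\ge0$ and $\E R^T_\mu R^T_{\mu'}>0$. All entries of $\Theta^*$ are then positive, so the exception in (b) never occurs when $P\ge2$. The discrepancy in (a) also survives as $\eta\to0$. Indeed, $S$ maps a segment $[0,b]$ to $\Lambda b/2$, so Eq.~(\ref{flow}) gives $\dot F(0)=-\Theta^*\nabla\Ls(F_0)$.

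\begin{proof}
By the symmetry of $\nu$,
\begin{equation}\label{psi}
\begin{aligned}
F_k&=F_0+\Theta^*a_k-E_k,\qquad E_k=\int z\,\psi_k(z)\,\dd\nu,\\
\psi_k(z)&=\tfrac12\Big[\max_{l\le k}z\cdot a_l+\min_{l\le k}z\cdot a_l-z\cdot a_k\Big].
\end{aligned}
\end{equation}
The function $\psi_k$ depends only on $z_\X$. It satisfies $\psi_k(sz)=s\psi_k(z)$ for all real $s$, and it vanishes when $z\cdot a_l$ is monotone in $l\le k$.

(a) We always have $\psi_1=0$, and $\Lambda_\X$ is positive definite. This gives the first two claims. Suppose $\rho_0$ is an eigenvector with eigenvalue $\lambda_*$. By induction, the increments of $a$ are $-\eta(1-\eta\lambda_*)^k\rho_0$. They all point in one direction, so $\psi_k=0$ at every step.

(b) If $\Theta^*_\X$ is a multiple of the identity, part (a) applies to every $\rho_0$. Suppose it is not, and restrict all vectors to $\X$. The first two increments of $a$ are $b=-\eta\rho_0$ and $b'=(I-\eta\Theta^*_\X)b$, so $a_2$ is linear in $\rho_0$. The term $E_2$ vanishes at $\rho_0=0$ and on a basis of eigenvectors. If $F_2$ were affine, $E_2$ would thus vanish identically. Direct evaluation of $\psi_2$ gives
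\begin{equation}
b\cdot E_2=\frac12\int_{(z\cdot b)(z\cdot b')<0}|z\cdot b|\,\min\{|z\cdot b|,|z\cdot b'|\}\,\dd\nu .
\end{equation}
The support of $\nu^\out$ contains an open set, because $H^T$ has a positive density (Lemma~\ref{nondeg}). Choose a nonzero $z$ in this set that is not an eigenvector. Then $z$ and $(I-\eta\Theta^*_\X)z$ are linearly independent, so some $b$ has $z\cdot b>0>z\cdot b'$. For this $b$ the integral is positive, a contradiction.

(c) Let $\psi$ and $E$ be the limits of $\psi_k$ and $E_k$. We label a test sample by its input $x$. Since $(F_\infty)_\X=y$, the final test output differs from kernel regression with $\Theta^*$ by
\begin{equation}
\Gamma(x)=\sum_{\mu\in\X}\Theta^*(x,x_\mu)\beta_\mu-E(x),\qquad \beta=(\Theta^*_\X)^{-1}E_\X .
\end{equation}
As in (b), it suffices to find $\rho_0$ and $x$ with $\Gamma(x)\ne0$.

Take $T=1$, $\alpha=1$, $\nin=P=2$, $\sigma_{\rm in}^2=2$, $\sigma_\rec=\sigma_\out=1$ and $\eta=1/10$. We first set $\sigma_h=0$ in the limit equations. Then
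\begin{equation}
Z^\rec=0,\qquad Z^\out(x)=\xi\phi(u\cdot x),\qquad \Theta^{\rm in}(x,x')=(x\cdot x')\Pr(u\cdot x>0,\ u\cdot x'>0).
\end{equation}
Start with $x_1=(1,0)$ and $x_2=(-2,0)$. At most one of $Z^\out_1,Z^\out_2$ is nonzero, so the two samples decouple, with $\Theta^*_\X={\rm diag}(5/4,5)$ and $\Theta_\X={\rm diag}(3/2,6)$. For $\rho_0=(-5/4,5)$, part (a) applied to each sample gives
\[
a_k=\big(1-(7/8)^k,\ 2^{-k}-1\big).
\]
The sum of the two components starts at zero, is negative afterwards, and tends to zero. Hence $\psi(1,1)<0$.

Each $a_k$ is continuous in the nonzero inputs and in $\sigma_h\ge0$, because $Z^\rec$, $Z^\out$ and $D^1$ are continuous in $L^2$. Near the present data, Eq.~(\ref{decay}) makes the convergence in $k$ uniform. So $\psi$ and $\Gamma$ are continuous there too. We rotate $x_2$ slightly, so that $x_1,x_2$ are linearly independent and still $\psi(1,1)<0$.

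Now $E(x)=\E[\phi(u\cdot x)\chi(u)]$, where $\chi(u)=\psi(\phi(u\cdot x_1),\phi(u\cdot x_2))$ is continuous and positively homogeneous. Parametrize unit vectors by angles. In polar coordinates, $E(\vartheta)=c_0\int\max\{0,\cos(\vartheta-\vartheta')\}\chi(\vartheta')\,\dd\vartheta'$ with $c_0>0$. Thus $E$ is twice continuously differentiable on the unit circle, and
\begin{equation}\label{cosine}
E''+E=c_0\left[\chi(x^\perp)+\chi(-x^\perp)\right],
\end{equation}
where $x^\perp$ is $x$ turned by a right angle. For the same reason $\Lambda(x,x_\mu)$ is twice differentiable. In contrast, $\Theta^{\rm in}(x,x_\mu)$ has a corner at $x=x_\mu/|x_\mu|$ and is smooth away from $\pm x_\mu/|x_\mu|$.

If $\Gamma$ vanished on the circle, the corners would force $\beta=0$, and then $E=0$. Equation~(\ref{cosine}) would give $\chi(u)+\chi(-u)=0$ for all $u$. Choosing $u\cdot x_1=u\cdot x_2=1$ yields $\psi(1,1)=0$, a contradiction. So $\Gamma(x)\neq0$ for some unit vector $x$. By continuity this remains true for small $\sigma_h>0$.
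\end{proof}

\subsection{Memory and growth of sparsity}

The set $C_k$ holds all the memory of the limit. While $a_k$ moves inside the region it has already spanned, $S(C_k)$ is constant and the increments of the output follow $\Theta$. While it moves outward along a single ray from the origin, they follow $\Theta^*$.

The hull can only grow, so both integrals in Eq.~(\ref{sparsity}) are nondecreasing in $k$, although single spike masses may rise and fall. They converge because $a_k$ is bounded. Sparsity that rises and then levels off was seen in the simulations of Ref.~\cite{ZLH}, and Theorem~\ref{main} proves this behavior in the lazy regime. Here the mean spike mass is of order $1/N$ in the recurrent layer and $1/\sqrt N$ in the readout. The lazy limit therefore does not account for the greater sparsity of the recurrent layer in those simulations.

\section{Conclusion}

The RNTK of Ref.~\cite{ZLH} is the correct limit of the empirical kernel, and it governs unclipped training. When spike masses are kept in $[0,1]$, the output acquires the extra term $-S(C_k)$. This term depends on the full law of the gradient features and on the history of learning.

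Our constants depend on the sequence length and the samples, and we have not tracked this dependence. We do not know whether the exponent $1/4$ for ReLU is sharp. Training with fresh noise for a number of updates that grows with $N$ also remains open.

\appendix
\section{Derivation of the limit dynamics}\label{app}

We first couple the initial network to independent copies of the process (\ref{single}). We then solve the linearized network and compare it with the true one.

\subsection{Notation and Preliminaries}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The sum and the maximum of the absolute entries are $|\cdot|_1$ and $|\cdot|_\infty$. The notation $X\prec Y$, or $X=\Op(Y)$, means that for some constant $c$ and every $d$, the bound $|X|\le(\ln N)^cY$ holds with probability at least $1-N^{-d}$ for large $N$. Polynomially many such bounds with common constants hold simultaneously. We use four standard facts.

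(F1) Take order $N$ independent variables, each bounded by a polynomial of fixed degree in a fixed number of standard Gaussians, with coefficients at most a power of $\ln N$. Their average is within $\Op(N^{-1/2})$ of its mean. This follows by truncating the Gaussians at $\ln N$ and applying Hoeffding's inequality.

(F2) An $N\times N$ standard Gaussian matrix $m$ has $\|m\|\prec\sqrt N$ and $|m|_\infty\prec1$.

(F3) Suppose products $mq$ and $m^\top q'$ are revealed one at a time, each query depending only on earlier answers and on independent randomness. Let $Q$ and $Q'$ project onto the spans of the vectors $q$ and $q'$, and let $Q_\perp,Q'_\perp$ be the complementary projectors. Given everything revealed, $Q'_\perp mQ_\perp$ has the law of $Q'_\perp m'Q_\perp$ for a fresh standard Gaussian matrix $m'$~\cite{Bol,BM}.

(F4) In a Hilbert space, projection onto a closed convex set is $1$-Lipschitz. So is a gradient step of size $\eta$ on a convex function whose gradient is $(2/\eta)$-Lipschitz~\cite{BC}.

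\begin{lemma}\label{nondeg}
The Gaussian vector $(H^t_\mu)_{t,\mu}$ has a positive density. The Gram matrices of $(R^t_\mu)_{0\le t\le T,\,\mu}$ and $(D^t_\mu)_{1\le t\le T,\,\mu}$ are positive definite, and so is $\Lambda$.
\end{lemma}

\begin{proof}
Each $H^t_\mu$ with $t\ge1$ contains its own new noise, with coefficient $\alpha\bar\Delta^{t-1}_\mu$. By induction these coefficients are positive and the density exists. A linear relation among the $\phi(H^t_\mu)$ would then hold for all arguments, and so is trivial because $\phi$ is not constant. This also gives the claim on $\Lambda$, since $\Lambda\succeq\sigma_\out^2(\E R^T_\mu R^T_{\mu'})$.

The $D^t_\mu$ are an invertible triangular transform of the products $\phi'(H^t_\mu)G^t_\mu$. Condition on $G$, which is independent of $H$. Since $\phi'$ is not almost everywhere constant, a relation $\sum c^t_\mu\phi'(H^t_\mu)G^t_\mu=0$ forces $c^t_\mu G^t_\mu=0$ for all $t,\mu$. By downward induction on $t$, this shows that $D^t_\mu$ and $G^t_\mu$ have positive variance. Hence all $c^t_\mu$ vanish.
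\end{proof}

We omit the sample index where possible. With $\delta^t=\sqrt N\,\partial f/\partial h^t$ and $\delta^{T+1}=0$, backpropagation reads
\begin{subequations}\label{back}
\begin{align}
\delta^t&=(1-\alpha)\delta^{t+1}+\phi'(h^t)\circ g^t,\qquad g^T=\sqrt N\left(W^\out+\epsilon^\out V^\out\circ r^T/\Delta^\out\right),\\
g^t&=\alpha(B^t)^\top\delta^{t+1},\qquad B^t=W+{\rm diag}(\epsilon^{t+1}/\Delta^t)\,V\,{\rm diag}(r^t)\qquad(t<T).
\end{align}
\end{subequations}
The Jacobian follows from Eq.~(\ref{WV}) and
\begin{equation}\label{grads}
\begin{aligned}
\frac{\partial f}{\partial W}&=\frac{\alpha}{\sqrt N}\sum_t\delta^t(r^{t-1})^\top,\qquad
\frac{\partial f}{\partial U}=\frac{\alpha}{\sqrt N}\sum_t\delta^t(x^t)^\top,\qquad
\frac{\partial f}{\partial W^\out}=r^T,\\
\frac{\partial f}{\partial V}&=\frac{\alpha}{2\sqrt N}\sum_t\frac{\delta^t\circ\epsilon^t}{\Delta^{t-1}}\big[(r^{t-1})^2\big]^\top,\qquad
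\frac{\partial f}{\partial V^\out}=\frac{\epsilon^\out(r^T)^2}{2\Delta^\out}.
\end{aligned}
\end{equation}
From now on, a quantity without an argument is evaluated at $\theta_0$. In particular $J=J(\theta_0)$, and $V=\Xi/N$ does not depend on $m$.

\subsection{Forward and Backward Passes at Initialization}

\begin{lemma}\label{couple}
On an enlarged probability space there are $F_0$, independent copies $(H_i,G_i)_{i\le N}$ of the process (\ref{single}), a standard Gaussian matrix $\tilde m$, and a $\sigma$-field $\G$ with the following properties. The copies are independent of $F_0$. The copies, $F_0$, the vectors $h^t,g^t$, and all initial variables except $m$ are $\G$-measurable. The matrix $\tilde m$ is independent of $\G$. Every entry of
\[
h^t-H^t,\quad g^t-G^t,\quad \Delta^t-\bar\Delta^t,\quad \Delta^\out-\bar\Delta^T,\quad m^\out-M,\quad m-\tilde m,\quad f(\theta_0)-F_0
\]
is $\Op(N^{-1/2})$. Moreover $|\delta^t-D^t|_1\prec\sqrt N$, and uniformly in $b\ge N^{-1/2}$,
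\begin{equation}\label{small}
\#\{i:|h^t_i|\le b\}\prec Nb .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Forward pass.} Order the vectors $r^t_\mu$ with $t<T$ by increasing time, and orthonormalize them to $q_1,q_2,\dots$. If a vector lies in the earlier span, take any new orthogonal unit vector. By (F3), the answers $\zeta_l=mq_l$ are independent standard Gaussian vectors, independent of all initial variables other than $m$. The $s$-th vector $r_{(s)}$ in the list satisfies
\[
Wr_{(s)}=\sigma_\rec\sum_{l\le s}\hat L_{sl}\zeta_l ,
\]
where $\hat L$ is the Cholesky factor of the Gram matrix $(r_{(s)}\cdot r_{(l)}/N)$. Define the vectors $A^t_\mu$ by the same formula with the Cholesky factor $L$ of the Gram matrix of $R$. Define $H_i$ by Eq.~(\ref{single}), using $A_i$ and the network's own $h^0_i$, $\epsilon_i$ and $u=m^{\rm in}_i$. These are independent copies of the forward process, independent of $\Xi$ and $\Xi^\out$.

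Suppose $|h^{t'}-H^{t'}|_\infty\prec N^{-1/2}$ for $t'\le t$. By (F1), the empirical Gram matrix up to time $t$ is within $\Op(N^{-1/2})$ of its limit. The Cholesky map is smooth near a positive definite matrix, so Lemma~\ref{nondeg} gives the same bound for $\hat L-L$. Hence $|Wr^t-A^t|_\infty\prec N^{-1/2}$, and $|q_l|_\infty\prec N^{-1/2}$ for the queries so far. Also by (F1),
\[
(\Delta^t_i)^2=\frac1N\sum_j\Xi_{ij}(R^t_j)^2+\Op(N^{-1/2})=(\bar\Delta^t)^2+\Op(N^{-1/2}).
\]
This proves the bound at time $t+1$. The same computation applies to $\Delta^\out$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of $(H^t_i)_i$ is uniformly within $\Op(N^{-1/2})$ of a nondegenerate Gaussian one. This gives Eq.~(\ref{small}).

\emph{Readout.} Query $m^\out$ in the same way with the vectors $r^T_\mu$. Let $Q_o$ project onto the span of the queries. The answers form a standard Gaussian vector $\zeta^o\in\R^n$, independent of the past. With $L^o$ the Cholesky factor of $(\E R^T_\mu R^T_{\mu'})$, set
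\[
F_0=\sigma_\out L^o\zeta^o+\epsilon^\out\circ\bar\Delta^T,\qquad M=(I-Q_o)m^\out+Q_o\xi_0,
\]
where $\xi_0,\xi_1,\dots$ denote fresh standard Gaussian vectors. Then $M$ is standard Gaussian and independent of $F_0$ and of the forward pass. The bounds on $f(\theta_0)-F_0$, $m^\out-M$ and $g^T-G^T$ follow as above. We now reveal $m^\out$ and $\xi_0$.

\emph{Backward pass.} Orthonormalize the $\delta^t_\mu$, for $t=T,\dots,2$, to $q'_1,q'_2,\dots$. Put $\zeta'_s=Q_\perp m^\top q'_s+Q\xi_s$. By (F3), each $\zeta'_s$ is standard Gaussian and independent of the past. For $t<T$, define $G^t_\mu$ as $\alpha\sigma_\rec$ times the combination of the $\zeta'_s$ given by the row of $D^{t+1}_\mu$ in the Cholesky factor of the Gram matrix of $D$. This completes the independent copies.

Suppose $|g^{t'}-G^{t'}|_\infty\prec N^{-1/2}$ for $t'>t$. We have $|\phi'(h^{t'})-\phi'(H^{t'})|_1\prec\sqrt N$, by the Lipschitz bound in the smooth case and by Eq.~(\ref{small}) for ReLU. Hence $|\delta^{t'}-D^{t'}|_1\prec\sqrt N$ and $|\delta^{t'}|_\infty\prec1$. The empirical Cholesky factor is again within $\Op(N^{-1/2})$ of its limit, and $|q'_s|_\infty\prec N^{-1/2}$.

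The variable $D_i$ is centered given the forward variables and $\Xi$. So (F1) yields
\begin{equation}\label{odd}
\zeta_l\cdot\delta^{t'}\prec\sqrt N,\qquad \frac1N\sum_i\Xi_{ij}\,\epsilon^{t+1}_i\delta^{t+1}_i/\Delta^t_i\prec N^{-1/2}.
\end{equation}
The first bound gives $\zeta_l\cdot q'_s\prec1$. Therefore
\[
m^\top q'_s-\zeta'_s=\sum_lq_l\,(\zeta_l\cdot q'_s-q_l\cdot\xi_s)
\]
has entries $\Op(N^{-1/2})$, and so does $\alpha W^\top\delta^{t+1}-G^t$. The second bound in Eq.~(\ref{odd}) controls the remaining part of $g^t$. This closes the induction.

\emph{The unrevealed part of $m$.} Let $\G$ be generated by everything revealed so far. For a fresh matrix $m'$, put $\tilde m=m'+Q'_\perp(m-m')Q_\perp$. By (F3), $\tilde m$ is standard Gaussian and independent of $\G$. The difference
\[
m-\tilde m=(m-m')Q+Q'(m-m')Q_\perp
\]
is a sum of boundedly many outer products. In each, one factor has entries $\Op(1)$ and the other has entries $\Op(N^{-1/2})$.
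\end{proof}

\begin{lemma}\label{deloc}
Let $b_1,b_2,\dots$ be a bounded number of vectors, each determined by $\G$ and the preceding products $Wb_l$. Then $|Wb_s|_\infty\prec|b_s|_\infty$ for each $s$.
\end{lemma}

\begin{proof}
Continue the list $q_1,q_2,\dots$ by orthonormalizing the $b_s$. For a new vector $q$, (F3) shows that $Q'_\perp mq$ is conditionally a centered Gaussian vector with entries of variance at most one. Also $|Q'mq|_\infty\le\sum_s|q'_s|_\infty\|m\|\prec1$. Thus $|mq|_\infty\prec1$ for all old and new vectors $q$. Expanding $b_s$ in them gives $|Wb_s|_\infty\prec N^{-1/2}|b_s|\le|b_s|_\infty$.
\end{proof}

\subsection{The Linearized Network}

Put $k_*=\lfloor(\ln N)^2/\eta\rfloor$. We first bound the limit path. On $\R^n\oplus L^2(\nu)$ define $\mathcal J(b,p)=(\Theta^m)^{1/2}b+\int zp\,\dd\nu$, so that $\mathcal J\mathcal J^*=\Theta$. By Eq.~(\ref{second}), the pair $((\Theta^m)^{1/2}a_k,p_k)$ performs gradient descent on $\Ls_k(F_0+\mathcal J\,\cdot\,)$, projected onto $p\ge0$ if $\kappa=1$. By (F4), its norm grows by at most $\eta\|\mathcal J\||\nabla\Ls_k(F_0)|$ per step. Hence, for $k\le k_*$,
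\begin{equation}\label{path}
|F_k|\prec1,\qquad |a_{k+1}-a_k|\prec\eta .
\end{equation}
In particular, $p_k$ has Lipschitz constant $\Op(1)$.

Let $\mathcal P_0(w)=\mathcal P(\theta_0+w)-\theta_0$. We drive the initial Jacobian by the limit path:
\begin{equation}\label{vk}
v_0=0,\qquad v_{k+1}=\mathcal P_0\big(v_k+J^\top(a_{k+1}-a_k)\big).
\end{equation}

\begin{lemma}\label{linear}
Let $J_m$ consist of the columns of $J$ that belong to slab means. Then $JJ^\top=\Theta+\Op(N^{-1/2})$ and $J_mJ_m^\top=\Theta^m+\Op(N^{-1/2})$. Uniformly in $k\le k_*$,
\begin{equation}\label{linsol}
|v_k|\prec1,\qquad f(\theta_0)+Jv_k=F_k+\Op(N^{-1/2}).
\end{equation}
If $\kappa=1$, the left side of Eq.~(\ref{sparsity}) evaluated at $\theta_0+v_k$ is $\Op(N^{-1/2})$.
\end{lemma}

\begin{proof}
Let $Y_{ij}\in\R^n$ have components $\alpha\sigma_\rec\sum_t\delta^t_{\mu i}r^{t-1}_{\mu j}$. Equations~(\ref{WV}) and (\ref{grads}) give
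\begin{equation}\label{columns}
\begin{aligned}
N\frac{\partial f}{\partial m_{ij}}&=Y_{ij},&
z_{ij}&:=N\frac{\partial f}{\partial\pi_{ij}}=-\tilde m_{ij}Y_{ij}+\Op(N^{-1/2}),\\
\sqrt N\frac{\partial f}{\partial m^\out_i}&=\sigma_\out r^T_i,\qquad&
z_i&:=\sqrt N\frac{\partial f}{\partial\pi^\out_i}=-\sigma_\out M_iR^T_i+\Op(N^{-1/2}).
\end{aligned}
\end{equation}
The columns of $\Xi$ and $\Xi^\out$ have total Frobenius norm $\Op(N^{-1/2})$.

Let $\Psi$ be a function determined by $F_0$, with $\Psi(0)=0$ and $|\Psi(z)-\Psi(z')|\prec(1+|z|+|z'|)|z-z'|$ uniformly in $z,z'$. We claim that
\begin{equation}\label{lln}
\frac1{N^2}\sum_{i,j}\Psi(z_{ij})=\int\Psi\,\dd\nu^\rec+\Op(N^{-1/2}),\qquad
\frac1N\sum_i\Psi(z_i)=\int\Psi\,\dd\nu^\out+\Op(N^{-1/2}).
\end{equation}
Condition on $F_0$. The second formula is then (F1). In the first, Lemma~\ref{couple} lets us replace $z_{ij}$ by $-\tilde m_{ij}\alpha\sigma_\rec\sum_tD^t_i\circ R^{t-1}_j$ at a cost $\Op(N^{-1/2})$. For $i\ne j$ this vector has law $\nu^\rec$, and the terms with $i=j$ contribute $\Op(1/N)$. A round-robin schedule partitions the ordered pairs $i\neq j$ into at most $2N$ groups, each consisting of $\lfloor N/2\rfloor$ disjoint pairs. The terms within a group are independent, so (F1) applies to each group. This proves Eq.~(\ref{lln}).

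Taking for $\Psi$ the entries of $zz^\top$, the spike masses contribute $\Lambda+\Op(N^{-1/2})$ to $JJ^\top$. The same argument without the factors $\tilde m_{ij}$ and $M_i$ gives the same contribution from $m$ and $m^\out$. By (F1), the input weights contribute $\Theta^{\rm in}+\Op(N^{-1/2})$. This proves the two kernel estimates. With Eq.~(\ref{path}) they imply $|v_{k+1}-v_k|\prec\eta$ and $|v_k|\prec1$.

The slab means are never clipped, so their part of $v_k$ is $J_m^\top a_k$. By the recursion for $p_k$, the spike-mass components of $v_k$ are $p_k(z_{ij})/N$ and $p_k(z_i)/\sqrt N$. These are $\Op(N^{-1/2})$, so the upper bound $1$ is never reached. Therefore
\[
Jv_k=J_mJ_m^\top a_k+\frac1{N^2}\sum_{i,j}z_{ij}p_k(z_{ij})+\frac1N\sum_iz_ip_k(z_i)+\Op(N^{-1/2}).
\]
Equation~(\ref{lln}) with $\Psi=zp_k(z)$, together with Eq.~(\ref{second}), gives Eq.~(\ref{linsol}). Taking $\Psi=p_k$ and using the symmetry of $\nu^\rec$ and $\nu^\out$ gives the last claim.

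For uniformity in $k$, apply these estimates at the multiples of $\lceil1/(\eta N)\rceil$. There are at most $N(\ln N)^2+1$ of them. At any other $k$, the quantities $a_k$, $F_k$ and $v_k$ are within $\Op(1/N)$ of their values at the preceding multiple, and $p_k(z)$ is within $\Op(|z|/N)$.
\end{proof}

\subsection{Stability of the Jacobian}

Fix $c_1$ such that $\max_{k\le k_*}|v_k|+3\le(\ln N)^{c_1}$ with the required probability. Let $\mathcal O$ be the open ball of radius $(\ln N)^{c_1}$ about $\theta_0$. Inside it, consider the convex tubes
\[
\mathcal O_k(\omega)=\{\theta_0+sv_k+e:\ 0\le s\le1,\ |e|<\omega\}.
\]

\begin{lemma}\label{stable}
The network is well defined on $\mathcal O$, and $\sup_{\mathcal O}\|J(\theta)-J\|\prec N^{-1/6}$. Uniformly in $k\le k_*$ and $N^{-\gamma}\le\omega\le1$,
\begin{equation}\label{tube}
\sup_{\theta\in\mathcal O_k(\omega)}\|J(\theta)-J\|\prec N^{-2\gamma/3}\omega^{1/3}.
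\end{equation}
\end{lemma}

\begin{proof}
Write $\dd X=X(\theta)-X(\theta_0)$. The estimates on $\mathcal O$ are deterministic consequences of the bounds at initialization, so they are uniform in $\theta$.

\emph{Forward variables.} On $\mathcal O$ all parameters are $\Op(1)$. Equation~(\ref{WV}) gives
\[
|\dd W|\prec N^{-1/2},\quad |\dd V|\prec N^{-1},\quad |V(\theta)|_\infty\prec N^{-1},\quad |\dd U|\prec1,\quad \|W(\theta)\|\prec1 .
\]
The first three bounds also hold for the readout. Suppose $|\dd h^t|\prec1$. Then $|r^t(\theta)|_\infty\prec1$, and
\begin{equation}\label{dDelta}
\dd[(\Delta^t)^2]=2V(r^t\circ\dd r^t)+V(\dd r^t)^2+\dd V\,r^t(\theta)^2 .
\end{equation}
The first term has entries $\Op(N^{-1/2})$, and the other two have Euclidean norm $\Op(N^{-1/2})$. So $\Delta^t(\theta)$ stays bounded away from zero, and $|\dd\Delta^t|_\infty\prec N^{-1/2}$. Equation~(\ref{net}) now gives $|\dd h^{t+1}|\prec1$. By induction these bounds hold for all $t$, and likewise for $\Delta^\out$.

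\emph{Backward variables.} The preceding bounds imply $\|B^t(\theta)\|\prec1$, $|\dd B^t|\prec N^{-1/2}$ and $|\dd g^T|\prec1$. Put $\Phi=1+\max_{t,\mu}|\dd\phi'(h^t_\mu)|$, which is $O(\sqrt N)$. We use
\[
\dd[\phi'(h^t)\circ g^t]=\phi'(h^t(\theta))\circ\dd g^t+\dd\phi'(h^t)\circ g^t,\qquad |g^t|_\infty\prec1 .
\]
Downward induction in Eq.~(\ref{back}) then gives $|\dd\delta^t|\prec\Phi$.

\emph{The Jacobian.} On $\mathcal O$, the gradients with respect to $V$ and $V^\out$ have norm $\Op(\sqrt N)$. They enter $J(\theta)$ with factors $\Op(1/N)$, and so contribute $\Op(N^{-1/2})$. The gradients with respect to $W$ and $W^\out$ have entries $\Op(1)$ at $\theta_0$ and change by $\Op(\Phi)$ in norm. They are multiplied entrywise by factors of size $\Op(N^{-1/2})$, whose changes have total norm $\Op(N^{-1/2})$. The gradient with respect to $U$ changes by $\Op(N^{-1/2}\Phi)$. Altogether,
\begin{equation}\label{JPhi}
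\|J(\theta)-J\|\prec N^{-1/2}\Phi .
\end{equation}
In the smooth case $\Phi\prec1$, and the lemma follows.

For ReLU, $|\dd\phi'(h^t)|^2$ counts sign changes, and a sign change at $i$ requires $|h^t_i|\le|\dd h^t_i|$. Suppose that, for some $\omega\ge N^{-1/4}$,
\begin{equation}\label{split}
\dd h^t=\tau+e',\qquad |\tau|_\infty\prec N^{-1/2},\qquad |e'|\prec\omega .
\end{equation}
Take $b=(\omega^2/N)^{1/3}\ge N^{-1/2}$ and separate the indices with $|e'_i|>b$. By Eq.~(\ref{small}), the number of sign changes is $\Op(Nb+\omega^2/b^2)=\Op((N\omega)^{2/3})$. Equation~(\ref{JPhi}) becomes $\|J(\theta)-J\|\prec N^{-1/6}\omega^{1/3}$. On $\mathcal O$ we may take $\tau=0$ and $\omega=1$, which proves the first bound. It remains to prove Eq.~(\ref{split}) on the tube.

\emph{ReLU on the tube.} Let $\theta=\theta_0+sv_k+e$ with $|e|<\omega$. Write $v^m$ and $v^{\rm in}$ for the parts of $v_k$ that belong to $m$ and $m^{\rm in}$. They are $\G$-measurable, with entries $\Op(1/N)$ and $\Op(N^{-1/2})$. Define the $\G$-measurable vectors
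\[
j^t_i=\frac{\sigma_\rec}{\sqrt N}\sum_l\Big(v^m_{il}-\frac1N\E\big[\tilde m_{il}\,p_k(-\tilde m_{il}Y_{il})\,\big|\,\G\big]\Big)r^{t-1}_l+\frac{\sigma_{\rm in}}{\sqrt{\nin}}(v^{\rm in}x^t)_i .
\]
Then $|j^t|_\infty\prec N^{-1/2}$. By Eq.~(\ref{columns}) and (F1) applied conditionally on $\G$, replacing the conditional expectation by $m_{il}p_k(z_{il})$ changes each $j^t_i$ by $\Op(1/N)$. Moreover,
\[
\dd W=\frac{\sigma_\rec}{\sqrt N}(\dd m-\dd\pi\circ m-\dd\pi\circ\dd m),\qquad |\dd\pi\circ\dd m|\le|\dd\pi|\,|\dd m|_\infty\prec\omega .
\]
It follows that $\dd W\,r^{t-1}+\dd U\,x^t=sj^t+\Op(\omega)$, with the error in Euclidean norm. Also $|\dd W\,\dd r^{t-1}|\prec N^{-1/2}$. Equation~(\ref{dDelta}) and the bound on $|\dd\Delta^t|_\infty$ give $\epsilon^{t+1}\circ\dd\Delta^t=(B^t-W)\dd r^t+\Op(N^{-1/2})$. Hence
\begin{equation}\label{dh}
\dd h^t=(1-\alpha)\dd h^{t-1}+\alpha\left[B^{t-1}\dd r^{t-1}+sj^t\right]+\Op(\omega).
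\end{equation}

We compare this with the linear response
\begin{equation}\label{tau}
\tau^0=0,\qquad \tau^t=(1-\alpha)\tau^{t-1}+\alpha\left[B^{t-1}\big(\phi'(h^{t-1})\circ\tau^{t-1}\big)+j^t\right].
\end{equation}
The matrix $B^t-W$ is $\G$-measurable and has entries $\Op(1/N)$. Lemma~\ref{deloc} therefore gives $|\tau^t|_\infty\prec N^{-1/2}$ for all $t$.

The vector $\phi(h^t+s\tau^t)-\phi(h^t)-s\phi'(h^t)\circ\tau^t$ vanishes unless $|h^t_i|\le|\tau^t|_\infty$, and its entries are at most $|\tau^t|_\infty$. By Eq.~(\ref{small}), its norm is $\Op(N^{-1/4})$. So $|\dd h^t-s\tau^t|\prec\omega$ implies $\dd r^t=s\phi'(h^t)\circ\tau^t+\Op(\omega)$. Induction on Eqs.~(\ref{dh}) and (\ref{tau}) now proves $|\dd h^t-s\tau^t|\prec\omega$ for all $t$, which is Eq.~(\ref{split}).

The random events used here do not involve $s$, $e$ or $\omega$. We impose them on the grid of values of $k$ from Lemma~\ref{linear}. Every other tube lies in the tube of radius $2\omega$ at the preceding grid point, where the same argument applies.
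\end{proof}

The function $f$ is Lipschitz on $\mathcal O$, and $J(\theta)$ is its derivative almost everywhere. For ReLU this holds because the gradient of a Lipschitz function vanishes almost everywhere on its zero set. Consequently, on any convex open set $\mathcal O'\subset\mathcal O$,
\begin{equation}\label{taylor}
|f(\theta')-f(\theta)-J(\theta'-\theta)|\le|\theta'-\theta|\,\sup_{\mathcal O'}\|J(\cdot)-J\|\qquad(\theta,\theta'\in\mathcal O').
\end{equation}

\subsection{Proof of Theorem~\ref{main}}

\emph{Parts (a) and (b).} Put $w_k=\theta_k-\theta_0$ and
\[
\mathcal T_k(w)=\mathcal P_0\big(w-\eta J^\top\nabla\Ls_k(f(\theta_0)+Jw)\big).
\]
There are finitely many possible batches. So Lemma~\ref{linear} and (F4) show that every $\mathcal T_k$ is $1$-Lipschitz for large $N$. By Eqs.~(\ref{vk}) and (\ref{linsol}),
\[
v_{k+1}=\mathcal T_k(v_k)+\Op(\eta N^{-1/2}).
\]
Suppose $|w_k-v_k|<\omega$, where $N^{-\gamma}\le\omega\le1$. Then $\theta_0$ and $\theta_k$ both lie in $\mathcal O_k(\omega)$. Equations~(\ref{tube}) and (\ref{taylor}) give
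\[
w_{k+1}=\mathcal T_k(w_k)+\Op(\eta N^{-2\gamma/3}\omega^{1/3}).
\]
Thus there is a constant $c_2$, independent of $\omega$, such that
\begin{equation}
|w_{k+1}-v_{k+1}|\le|w_k-v_k|+\eta(\ln N)^{c_2}N^{-2\gamma/3}\omega^{1/3}.
\end{equation}
Choose $\omega=(\ln N)^{c_3}N^{-\gamma}$ with $c_3>3(c_2+2)/2$. The sum of $k_*$ such increments is at most $(\ln N)^{2+c_2+c_3/3}N^{-\gamma}<\omega$. By induction, $|w_k-v_k|<\omega$ for all $k\le k_*$.

Part (a) now follows from Lemma~\ref{linear} and Eqs.~(\ref{tube}) and (\ref{taylor}). The functions $N^{-1}\sum_{ij}\pi_{ij}$ and $N^{-1/2}\sum_i\pi^\out_i$ are $1$-Lipschitz in $\theta$, so part (b) follows from the last claim of Lemma~\ref{linear}.

\emph{Part (c).} Let $\hat\rho_k=f_\X(\theta_k)-y$, and let $J_\X$ consist of the training rows of $J$. Clipping can only shorten the update of a coordinate. Hence
\[
\theta_{k+1}-\theta_k=-\eta\,\Omega_kJ_\X(\theta_k)^\top\hat\rho_k,
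\]
where $\Omega_k$ is diagonal, has entries in $[0,1]$, and equals one on the slab means. While $\theta_k$ and $\theta_{k+1}$ lie in $\mathcal O$, Lemma~\ref{stable} and Eq.~(\ref{taylor}) give
\[
\hat\rho_{k+1}=(I-\eta J_\X\Omega_kJ_\X^\top)\hat\rho_k+\Op(\eta N^{-1/6}|\hat\rho_k|).
\]
By Lemma~\ref{linear}, the matrix $J_\X\Omega_kJ_\X^\top$ lies between $\Theta^m_\X-o(1)I$ and $\Theta_\X+o(1)I$. For large $N$ and a constant $c_4$, we obtain
\begin{equation}\label{contract}
|\hat\rho_{k+1}|\le(1-\eta\lambda/2)|\hat\rho_k|,\qquad |\theta_{k+1}-\theta_k|\le c_4\eta|\hat\rho_k| .
\end{equation}
The second bound needs only $\theta_k\in\mathcal O$. Both hold for $k<k_*$ by the first part of the proof.

Equation~(\ref{decay}) gives $|\rho_{k_*}|\prec1/N$, so $|\hat\rho_{k_*}|\prec N^{-\gamma}$ by part (a). The point $\theta_{k_*}$ is at distance at least $2$ from the boundary of $\mathcal O$. Induction on Eq.~(\ref{contract}) shows that the iterates never leave $\mathcal O$ and that
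\[
\sup_{k\ge k_*}|\theta_k-\theta_{k_*}|\le\frac{2c_4}{\lambda}|\hat\rho_{k_*}|\prec N^{-\gamma}.
\]
All later iterates therefore lie in a tube $\mathcal O_{k_*}(\omega')$ with $\omega'\prec N^{-\gamma}$, where Eq.~(\ref{tube}) controls the kernel. After step $k_*$, the output and the two sparsity sums change by $\Op(N^{-\gamma})$. By Eq.~(\ref{decay}), their limits change by $\Op(1/N)$. So (a) and (b) extend to all $k$, and Eq.~(\ref{contract}) gives the decay of the residual. \hfill$\square$

\end{document}
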